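# Fairness Auditing: The Limits of Company Manipulation for Every Hypothesis Class

Claude

*Autonomous unpublished manuscript*

## Abstract

A company that passes a fairness audit can later deploy any model that agrees with the audited one on the inspected samples. The resulting damage is understood when the company can fit arbitrary labelings, and for a few special model families. We determine it for every hypothesis class, in the worst case over datasets.

We introduce the *block star number* $b_t$. It is the size of the largest set that splits into $t$ blocks, each of which can be relabeled freely while the others stay fixed. To keep the post-audit increase in demographic parity violation within $\varepsilon=1/t$, an auditor needs $\Omega(b_t)$ samples, even if it knows the audited model. Conversely, a black-box auditor that never errs needs only $O(b_t\log(1/\varepsilon))$ queries in expectation, and a deterministic one needs $O(b_t\log^2(1/\varepsilon))$. The lower bound and the randomized upper bound are each attained by natural classes. Earlier bounds through the VC dimension $d$ and the star number leave a gap as large as $\min\{d,1/\varepsilon\}$. The proof also gives a converse to the $\varepsilon$-net theorem for every set system.

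## 1 Introduction

Regulators increasingly ask that models used in hiring and lending be checked for bias. An audit inspects only a few predictions, and only those predictions bind the company afterwards. A certificate is therefore only as strong as the most biased model that agrees with it.

Yan and Zhang [2] formalized this threat. Godinot et al. [3] showed that careful sample selection is useless against a company that can fit every labeling. Verma, Padala and Gujar [1] bounded the deviation such a company obtains under a given budget. Their experiments with linear models and neural networks show much smaller deviations, because the hypothesis class limits what the company can do. This raises the general question:

> *Which property of a hypothesis class determines the budget needed to limit post-audit manipulation?*

We answer it with one combinatorial parameter. For every class and every integer $t\ge3$, the distribution-free budget for accuracy $1/t$ satisfies

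$$\lfloor b_t/20\rfloor\ \le\ \text{budget}\ \le\ C\,b_t\log t,$$

where $C$ is an absolute constant. The lower bound (Theorem 1) holds for the min-max problem of [1], in which the auditor knows the model. The upper bound (Theorem 2) holds for a randomized auditor that has only query access and certifies almost all of the model's predictions. Thus, in the worst case, certifying one fairness statistic costs nearly as much as certifying the whole model.

It is easy to see that independently modifiable blocks obstruct auditing. The main work is to show that, up to a logarithm, nothing else does. This rests on a structure theorem (Theorem 3) for classes without large block stars.

**Related Work.** Yan and Zhang [2] express the optimal deterministic cost on a given population as a game value and show that it is hard to approximate. They bound it using $\log|\mathcal H|$ and the disagreement coefficient, and they ask whether auditing requires learning the model. Godinot et al. [3] analyze unrestricted, overfitting and dictionary classes, and they relate manipulability to capacity empirically. Ajarra and Basu [7] give a dimension for a different task, the estimation of parity from i.i.d. samples. Other work gives the auditor prior knowledge [9] or an oblivious protocol [8].

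The closest general bounds come from $\varepsilon$-nets [5] and from the star number $\mathfrak s$ of Hanneke and Yang [4, 15]. Applied to auditing, they place the budget between the orders

$$\max\{d,\min\{\mathfrak s,1/\varepsilon\}\}\qquad\text{and}\qquad\min\{\mathfrak s,d/\varepsilon\}\log(1/\varepsilon).$$

Our theorems imply both bounds. Hanneke and Yang observe that the corresponding gap in active learning cannot be closed using $d$ and $\mathfrak s$ alone. Kupavskii and Zhivotovskiy [6] prove finer, measure-dependent bounds for nets and show that they are tight for particular set systems.

Lower bounds from disjoint blocks are a familiar device [6, 10]. Our upper bounds use the one-inclusion graph [11], its weighted form [12], disagreement-based sampling [14], and Dasgupta's idea of eliminating far-apart pairs [13].

## 2 Preliminaries

### 2.1 Classification Setup

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be a nonempty class with VC dimension $d$. A dataset $D$ is a finite list of feature vectors in $\mathcal X$, each assigned to one of two nonempty sensitive groups. Let $P_0,P_1$ be the empirical feature distributions of the groups.

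**Demographic Parity.** The demographic parity (DP) violation and the distance between classifiers are

$$\Delta(h)=|P_0(h=1)-P_1(h=1)|,\qquad \operatorname{dist}(h,h')=P_0(h\ne h')+P_1(h\ne h').$$

Note that $|\Delta(h)-\Delta(h')|\le\operatorname{dist}(h,h')$.

### 2.2 Auditing Setup

The auditor knows $\mathcal H$ and $D$. It observes a model $h^\star\in\mathcal H$ on an audit set $S\subseteq D$. The company may then deploy any member of the feasible set

$$\mathcal H_{S,h^\star}=\{h\in\mathcal H: h=h^\star\text{ on }S\}.$$

We say that $S$ *pins the model to within $\varepsilon$* if any two feasible classifiers are at distance at most $\varepsilon$. The auditor can check this from the answers it has received. In that case, any feasible classifier gives an $\varepsilon$-accurate estimate of the DP violation of the deployed model.

### 2.3 The Block Star Number

**Definition.** A *$t$-block star* consists of disjoint, possibly empty, finite sets $I_1,\dots,I_t\subseteq\mathcal X$ with union $U$, and a *center* $g:U\to\{0,1\}$, with the following property. For every $j$ and every $J\subseteq I_j$, some $h\in\mathcal H$ satisfies

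$$\{x\in U:h(x)\ne g(x)\}=J.$$

The *block star number* $b_t=b_t(\mathcal H)$ is the supremum of $|U|$ over all $t$-block stars.

A single block is a shattered set, so $b_1=d$. Singleton blocks form a *star* in the sense of [4], and $\mathfrak s$ is the largest size of a star. Deleting points from a block star leaves a block star. It follows that

$$\max\{d,\min\{\mathfrak s,t\}\}\le b_t\le\min\{\mathfrak s,dt\},\qquad \frac{t'}{t}\,b_t\le b_{t'}\le b_t\quad(t'\le t).\tag{1}$$

For the lower bound on $b_{t'}$, keep the $t'$ largest blocks.

Restricting the domain, negating the label of a point, or repeating points does not increase $b_t$. Repetition is harmless because a block star cannot contain two copies of a point.

## 3 Formulation for Worst-case Analysis

Following [1], the worst-case deviation under budget $B$ is

$$\mathrm{WCD}_B(h^\star)=\min_{S\subseteq D,\ |S|\le B}\ \ \max_{h\in\mathcal H_{S,h^\star}}\big(\Delta(h)-\Delta(h^\star)\big).$$

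We consider three audit models.

- **Informed Audit.** $B_{\rm inf}(\varepsilon)$ is the least $B$ such that $\mathrm{WCD}_B(h^\star)\le\varepsilon$ for all $D$ and all $h^\star\in\mathcal H$.
- **Randomized Black-box Audit.** $B_{\rm rand}(\varepsilon)$ is the least $B$ such that every $D$ admits an adaptive auditor that always pins the model to within $\varepsilon$ and uses at most $B$ queries in expectation for each $h^\star$.
- **Deterministic Black-box Audit.** $B_{\rm det}(\varepsilon)$ is defined in the same way, without randomness.

Clearly $B_{\rm inf}\le B_{\rm rand}\le B_{\rm det}$. The diameter-based cost of [2, 3], with queries in $D$ and maximized over $D$, lies between $B_{\rm inf}$ and $B_{\rm det}$. Our bounds therefore apply to it as well.

## 4 Quantifying the Limits of Audits for Every Hypothesis Class

Complete proofs are in Appendix A. Throughout, $C$ and all implied constants are absolute.

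### 4.1 Informed Audits

**Theorem 1 (Lower Bound under Informed Audit).** *For every class $\mathcal H$ and every integer $t\ge3$,*

$$B_{\rm inf}(1/t)\ge\lfloor b_t/20\rfloor.$$

*This holds already for datasets whose group sizes differ by at most one and for models with $\Delta(h^\star)=0$.*

**Interpretation.** The auditor must defend every block, while the company needs to attack only one.

**Proof sketch.** Use a block star as the dataset. A small audit leaves many points of some block uninspected, and the company flips those that belong to one group.

### 4.2 Black-box Audits

**Theorem 2 (Upper Bounds under Black-box Audit).** *For every class $\mathcal H$ and every integer $t\ge3$,*

$$B_{\rm rand}(1/t)\le C\,b_t\log t,\qquad B_{\rm det}(1/t)\le C\,b_t\log^2t.$$

**Interpretation.** Together the two theorems give

$$B_{\rm rand}(1/t)=O\big((1+B_{\rm inf}(1/t))\log t\big).$$

The auditor on the right knows the model and bounds one statistic in one direction. The auditor on the left does not know the model and certifies nearly all of its predictions. Their worst-case budgets differ by at most a logarithmic factor.

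For a particular dataset, Theorem 2 can be applied to the restriction of $\mathcal H$ to that dataset, whose block star number may be much smaller.

The proof relies on the following result. For a weight function $w$, let $w(h\ne g)$ be the total weight of the points where $h$ and $g$ differ.

**Theorem 3 (Structure Theorem).** *Let $X$ be finite, let $\mathcal H\subseteq\{0,1\}^X$ satisfy $b_t(\mathcal H)\le b$, and let $g\in\{0,1\}^X$. There is $w:X\to[0,\infty)$ with $w(X)\le200b$ such that, for every $\tau\ge0$,*

$$\mathrm{VC}\{h\in\mathcal H:w(h\ne g)\le\tau\}\le\tau+10b/t.$$

We call $w$ a *gauge* for $g$. Sampling according to $w$ catches deviations from $g$ that have large weight. Deviations of small weight form a class of dimension $O(b/t)$, which ordinary sampling handles at cost $O(b\log t)$.

**Proof sketch.** For Theorem 3, two players each choose a shattered set and classifiers that shatter it. A player earns the size of its set and pays a penalty for the labels its classifiers change in the opponent's set. We draw $t$ sets from a symmetric equilibrium and prune them to a block star by an entropy argument. Hence the equilibrium sets have average size $O(b/t)$. Their inclusion probabilities, suitably scaled, form the gauge.

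For the randomized part of Theorem 2, the minimax theorem lets us assume a prior on $h^\star$. We first reduce the dataset to $O(b_tt^3)$ points with distribution $Q$. Let $p_x$ be the current posterior probability of the less likely label of $x$.

> **Algorithm 1 (one attempt).**
>
> 1. Mark all points active. For $O(\log t)$ rounds, retire the active points with $p_x\le1/t$, and query $O(b_t)$ active points drawn with probability proportional to $\sqrt{p_x}$. In the last round, query all points still active.
> 2. While some point has $p_x>1/t$, query it.
> 3. Let $w$ be a gauge for the posterior majority vote. Query a sample of expected size $O(b_t\log t)$ drawn from a mixture of $w$ and $Q$.

Each round of Stage 1 halves the sum of $\sqrt{p_x}$ over active points in expectation. Little entropy remains afterwards, so Stage 2 is short. Stage 3 then pins the model with probability at least $1/2$. The deterministic auditor instead eliminates far-apart pairs greedily.

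### 4.3 Variant: Nets for Set Systems

An *$\varepsilon$-net* for a finitely supported probability measure is a subset of its support that meets every range of measure greater than $\varepsilon$. For a set system containing $\emptyset$, let $b_t^0$ be the largest size of a $t$-block star with the all-zero center.

**Corollary 4.** *For every such system and every integer $t\ge3$, the supremum over measures of the minimum size of a $(1/t)$-net lies between $b_t^0/6$ and $C\,b_t^0\log t$.*

**Interpretation.** Since $b_t^0\le dt$, this contains the $\varepsilon$-net theorem. It also supplies a lower bound that matches up to a logarithm for each individual system, uniformly in $d$.

## 5 Illustrating the Theoretical Limits

The following claims are verified in Appendix A.5. Write $\varepsilon=1/t$.

**Dictionaries.** Consider all classifiers with at most $d$ positive points in an infinite domain. Here $b_t=dt$, and $O(d/\varepsilon)$ deterministic queries suffice. So the order of Theorem 1 is attained.

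**Linear Classifiers.** In $\mathbb R^p$ with $p\ge2$, we have $b_t=\Theta(pt)$. For $p\ge5$ and small $\varepsilon$, even an informed auditor needs $\Omega((p/\varepsilon)\log(1/\varepsilon))$ samples, as a consequence of [16]. So the logarithm in the randomized bound cannot be removed.

**Neural Networks.** Fix the input dimension and depth of a ReLU network, and let $d_W$ be the VC dimension at width $W\ge3$. Then $t\,d_{W-2}\le b_t\le t\,d_W$. Apart from a logarithmic factor and two units of width, no auditor improves on the worst-case guarantee of random sampling. This does not require the network to interpolate the dataset.

**Thresholds with Overrides.** A lender has $K$ branches, each with its own score threshold, and may override $r\ge1$ individual decisions. The star number is infinite and the VC dimension is $\Theta(K+r)$, so the earlier upper bound is $O(((K+r)/\varepsilon)\log(1/\varepsilon))$. However, $b_t=\Theta(K+rt)$. The true budget is $K+r/\varepsilon$, up to a logarithmic factor.

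**Comparison with Learning.** Take $t$ disjoint blocks of $d$ points, and allow the positive set to be any subset of a single block. Then $b_t=dt$. Yet $3t+d$ queries learn the model to error $1/t$ with probability $0.9$. For $d=t$, auditing costs quadratically more than learning without a certificate.

## 6 Discussion and Conclusion

The VC dimension measures how many decisions a company can change at once. The star number measures in how many separate places it can make a change. Manipulability depends on how much of both the company has simultaneously, and $b_t$ measures this.

Our lower bounds are worst-case over datasets and assume that the auditor queries members of the dataset, as in [1, 3]. Favorable datasets or synthetic queries can make audits cheaper. The upper bounds count queries and make no claim about running time, and we have not optimized constants. We leave open whether deterministic auditors need the second logarithm.

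## Appendix A: Omitted Proofs

Besides the minimax theorem and elementary probability, we use four published results.

- **Sauer's lemma [19].** A class of VC dimension at most $v$ on $u$ points has at most $\sum_{i\le v}\binom ui$ members. This is at most $z^{-v}(1+z)^u$ for every $0<z\le1$.
- **Edge density [11].** A class $F\subseteq\{0,1\}^X$ of VC dimension at most $v$ contains at most $v|F|$ unordered pairs at Hamming distance one.
- **Symmetric equilibria [17].** Every finite symmetric two-player game has a mixed strategy that is a best response to itself.
- **Uniform convergence [18].** Let $d\ge1$ and $0<\eta\le1/2$, and let $P$ be finitely supported. There is a multiset of $O(d\eta^{-2}\log(1/\eta))$ points in its support whose empirical distribution $Q$ satisfies $|Q(h\ne h')-P(h\ne h')|\le\eta$ for all $h,h'\in\mathcal H$.

### A.1 Proof of Theorem 1

We may assume $b_t\ge20$. If $b_t$ is infinite, apply the argument to arbitrarily large block stars.

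Put $t'=\lfloor t/3\rfloor\ge t/5$. By (1), there is a $t'$-block star with at least $b_t/5$ points. Keep the points where its center takes the more common value. This leaves $M\ge b_t/10\ge2$ points.

Let these points be the dataset, split into groups of sizes $\lfloor M/2\rfloor$ and $\lceil M/2\rceil\le2M/3$. Let $h^\star$ realize the center. It is constant on $D$, so $\Delta(h^\star)=0$.

An audit of size at most $b_t/20$ leaves at least $M/2$ points uninspected. Some intersection of a block with a group contains at least $M/(4t')$ of them. A feasible classifier flips exactly these points of $D$. Its DP violation is at least

$$\frac{M/(4t')}{2M/3}=\frac3{8t'}>\frac1t.\qquad\blacksquare$$

### A.2 Proof of Theorem 3

Identify each classifier with the set on which it differs from $g$. A *cube* $a$ consists of a set $T_a\subseteq X$ and classifiers $h_{a,J}\in\mathcal H$, one for each $J\subseteq T_a$, such that $h_{a,J}\cap T_a=J$. The *interference* of $a$ with $a'$ is

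$$\iota(a,a')=\mathbb E_J\,|h_{a,J}\cap T_{a'}|,$$

where $J$ is a uniformly random subset of $T_a$.

**Lemma 1 (From Cubes to a Block Star).** *Let $a_1,\dots,a_r$ be cubes, not necessarily distinct, with $r\le t$. Put $K=\sum_j|T_{a_j}|$ and $\Gamma=\sum_{i\ne j}\iota(a_j,a_i)$. There is a $t$-block star with center $g$ and at least $K/5-2\Gamma$ points.*

*Proof.* Write $T_j=T_{a_j}$ and $h_{j,J}=h_{a_j,J}$. Set

$$T_j'=T_j\setminus\bigcup_{i\ne j}T_i,\qquad Y=\bigcup_jT_j',\qquad Y_j=Y\setminus T_j'.$$

Each $x\in T_j\setminus T_j'$ contributes at least $1/2$ to $\sum_{i\ne j}\iota(a_j,a_i)$. Hence $|Y|\ge K-2\Gamma$.

Choose independent uniform subsets $J_j\subseteq T_j$ and $Z\subseteq Y$. Define

$$E_j=h_{j,J_j}\cap Y_j,\qquad Z_j=(Z\cap Y_j)\setminus E_j,\qquad U=Z\setminus\bigcup_jE_j.$$

Then $\sum_j\mathbb E|E_j|\le\Gamma$, and so $\mathbb E|U|\ge K/2-2\Gamma$.

Let $F_j=\{J\subseteq T_j:h_{j,J}\cap Z_j=\emptyset\}$. This family is determined by $Z_j$ and contains $J_j$. Given $J_j$, the set $Z_j$ is a uniform subset of $Y_j\setminus E_j$. With entropy $\mathsf H$ measured in bits in this proof,

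$$\mathbb E\log_2|F_j|\ \ge\ \mathsf H(J_j\mid Z_j)=\mathsf H(J_j)+\mathsf H(Z_j\mid J_j)-\mathsf H(Z_j)\ \ge\ |T_j|-\mathbb E|E_j|.\tag{2}$$

Put $U_j=U\cap T_j'$, and let $I_j$ be a largest subset of $U_j$ shattered by $F_j$. The family $F_j$ has at least $|F_j|\,2^{|U_j|-|T_j|}$ traces on $U_j$. By Sauer's lemma with $z=1/2$, it has at most $2^{|I_j|}(3/2)^{|U_j|}$ traces. Since $\log_2(4/3)>2/5$,

$$|I_j|\ge\tfrac25|U_j|-\big(|T_j|-\log_2|F_j|\big).$$

Summing over $j$ and using (2) gives

$$\mathbb E\sum_j|I_j|\ge\tfrac25(K/2-2\Gamma)-\Gamma\ge K/5-2\Gamma.$$

For $i\ne j$ we have $I_i\subseteq U\cap Y_j\subseteq Z_j$. Thus the classifiers $h_{j,J}$ with $J\in F_j$ shatter $I_j$ and avoid every other $I_i$. Every outcome is therefore a block star, and some outcome has the required size. ∎

*Proof of the theorem.* Consider the symmetric game whose actions are the cubes and one null action. The null action has an empty set and zero interference in both directions. Playing $a$ against $a'$ pays

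$$|T_a|-20t\,\iota(a,a').$$

Let $\nu$ be a symmetric equilibrium. For independent $a,a'\sim\nu$, put $\kappa=\mathbb E|T_a|$ and $\bar\iota=\mathbb E\,\iota(a,a')$. The null action pays zero, so the equilibrium payoff $\kappa-20t\bar\iota$ is nonnegative.

Draw $t$ independent actions from $\nu$, discard the null ones, and apply Lemma 1. Taking expectations,

$$b\ge t\kappa/5-2t^2\bar\iota\ge t\kappa/10.$$

So the equilibrium payoff is at most $\kappa\le10b/t$. Define

$$w(x)=20t\Pr_{a'\sim\nu}(x\in T_{a'}).$$

Then $w(X)=20t\kappa\le200b$.

Suppose that classifiers of weight at most $\tau$ shatter a set $T$. They provide a cube $a$ whose payoff against $\nu$ is $|T|-\mathbb E_J\,w(h_{a,J})\ge|T|-\tau$. This cannot exceed the equilibrium payoff. Hence $|T|\le\tau+10b/t$. ∎

### A.3 Proof of Theorem 2

We first reduce the dataset and prove three consequences of Theorem 3. We then analyze the two auditors.

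Write $b=b_t$ and $k=10b/t$. We may assume $1\le b<\infty$, since $b=0$ means that $\mathcal H$ has one member.

Let $P=(P_0+P_1)/2$, and apply uniform convergence with $\eta=1/(4t)$. Since $d\le b$, we obtain a distribution $Q$ whose support $X$ has at most $n=C_1bt^3$ points, for an absolute constant $C_1\ge10$. To pin the model to within $1/t$, it suffices to ensure that

$$Q(h\ne h')\le1/(4t)\quad\text{for all feasible }h,h'.\tag{3}$$

We identify classifiers that agree on $X$. Put $L=\ln(en/k)=\Theta(\log t)$. Entropy is now measured in nats.

Theorem 3 applies, with the same $b$ and $k$, to every class obtained from $\mathcal H$ by restricting, repeating or negating coordinates. For a gauge $w$ for $g$, write $c(h)=w(h\ne g)$ and call it the *cost* of $h$. For a distribution $\mu$ on classifiers, write $p_x=\min_y\mu(h(x)=y)$.

**Lemma 2 (Counting).** *On any domain of at most $n$ points, a gauge satisfies $\sum_he^{-2Lc(h)}\le2e^{Lk}$. On such a domain, if $p_x\le\rho$ for all $x$, then*

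$$\mathsf H(\mu)\le400Lb\rho+Lk+\ln2.$$

*Proof.* By Sauer's lemma with $z=k/n$, at most $e^{L(\tau+k)}$ classifiers have cost at most $\tau$. Hence

$$\sum_he^{-2Lc(h)}\le\int_0^\infty2Le^{-2L\tau}e^{L(\tau+k)}\,d\tau=2e^{Lk}.$$

Take $g$ to be the majority vote of $\mu$, so that $\mathbb E_\mu c\le200b\rho$. Nonnegativity of relative entropy gives $\mathsf H(\mu)\le2L\,\mathbb E_\mu c+\ln\sum_he^{-2Lc(h)}$. ∎

Let $e_x(\mu)$ be the least probability of error in predicting $h(x)$ from all the other labels of $h\sim\mu$. Equivalently, it is the sum of $\min\{\mu(h),\mu(h')\}$ over the hypercube edges $\{h,h'\}$ in direction $x$. Call this minimum the *mass* of the edge.

**Lemma 3 (Leave-one-out Error).** *If $k\ge1$, then for every gauge and every $\mu$,*

$$\sum_xe_x(\mu)\le6\,\mathbb E_\mu c+5k.$$

*Proof.* If a subclass $F$ has VC dimension at most $v$, its edges have total mass at most $v\mu(F)$. To see this, apply the edge density bound to $\{h\in F:\mu(h)>z\}$ and integrate over $z$.

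The *upper* endpoint of an edge in direction $x$ is the endpoint $h$ with $h(x)\ne g(x)$. We distinguish three kinds of edges.

1. *Edges with $w(x)>c(h)/2$.* Each classifier is the upper endpoint of at most one of them. Their total mass is at most $1\le k$.
2. *Edges with $c(h)\le k$.* They lie in a class of VC dimension at most $2k$, so their total mass is at most $2k$.
3. *All other edges.* Each has $2^{i-1}k<c(h)\le2^ik$ for some $i\ge1$. Both endpoints then lie in $F_i=\{f:2^{i-2}k<c(f)\le2^ik\}$. Their total mass is at most $\sum_i(2^ik+k)\mu(F_i)$.

Each $f$ lies in at most two sets $F_i$, and the corresponding values $2^ik$ sum to at most $6c(f)$. So the third kind has mass at most $6\,\mathbb E_\mu c+2k$. ∎

**Lemma 4 (Contraction).** *Let $k\ge1$, and let the domain have $m=2\cdot10^6\,b$ points, each with $p_x\ge1/t$. Draw $h^\star\sim\mu$. Let $p_x'$ be the probability of the less likely label of $x$, conditional on all other labels of $h^\star$. Then*

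$$\sum_x\mathbb E\sqrt{p_x'/p_x}\le m/2.$$

*Proof.* Negate coordinates so that $p_x=\mu(h(x)=1)$. Partition the domain into the sets

$$A_j=\{x:2^{-j-1}<p_x\le2^{-j}\},\qquad1\le j\le\ell=\lfloor\log_2t\rfloor.$$

For $1\le j\le\ell+1$, let $\mu_j$ be $\mu$ conditioned on the labels of $h^\star$ on $A_1\cup\dots\cup A_{j-1}$. In particular, $\mu_{\ell+1}$ is the point mass at $h^\star$. Define the random set

$$G=\{x:\mu_j(h(x)=1)\le16p_x\text{ for all }j\le\ell+1\}.$$

The sequence $\mu_j(h(x)=1)$ is a nonnegative martingale with mean $p_x$. The maximal inequality gives $\Pr(x\notin G)\le1/16$.

Fix $h^\star$. For $x\in G$ and every $j$, we have $\mu_j(h(x)\ne h^\star(x))\le16p_x$. If $h^\star(x)=0$, this is the definition of $G$. If $h^\star(x)=1$, the condition at $j=\ell+1$ forces $16p_x\ge1$. The same probability is zero when $x\in A_i$ with $i<j$.

Let $w$ be a gauge for $h^\star$ in the class restricted to $G$. Apply Lemma 3 to the restriction of $\mu_j$ to $G$. Hiding labels cannot reduce prediction error, so

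$$\sum_{x\in G\cap A_j}e_x(\mu_j)\le96\sum_{i\ge j}2^{-i}w(G\cap A_i)+5k.$$

For $x\in A_j$, put $r_x=e_x(\mu_j)/p_x$. Multiply the last inequality by $2^{j+1}$ and sum over $j$. Since $\sum_{j\le i}2^{j+1-i}\le4$ and $\sum_{j\le\ell}2^{j+1}\le4t$,

$$\sum_{x\in G}r_x\le384\,w(G)+20kt\le77000\,b.$$

By Cauchy–Schwarz, $\sum_{x\in G}\sqrt{r_x}\le\sqrt{77000\,bm}\le m/4$ for every $h^\star$.

Now average over $h^\star$. For $x\in A_j$, the variable $r_x$ is the conditional expectation of $p_x'/p_x$ given the labels on $A_1\cup\dots\cup A_{j-1}$. Jensen's inequality gives $\mathbb E\sqrt{p_x'/p_x}\le\mathbb E\sqrt{r_x}$. Also $\mathbb Er_x\le1$, because $\mathbb Ep_x'\le p_x$. Hence

$$\mathbb E\big[\mathbf 1_{x\notin G}\sqrt{r_x}\big]\le\sqrt{\Pr(x\notin G)\,\mathbb Er_x}\le1/4.$$

The points inside $G$ and outside $G$ each contribute at most $m/4$. ∎

#### The randomized auditor, Case 1: $b\ge t$

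Here $k\ge10$. Fix a prior on the finite class $\mathcal H|_X$, and draw $h^\star$ from it. We show that one attempt of Algorithm 1 has expected cost $O(b\log t)$ and achieves (3) with probability at least $1/2$. Each $p_x$ below refers to the current posterior.

**Stage 1.** Use $R=1+\lceil\log_2(n\sqrt t/b)\rceil=O(\log t)$ rounds. At the start of round $r$, retire the set $X_r$ of active points with $p_x\le1/t$. Let $\Phi_r$ be the sum of $\sqrt{p_x}$ over the remaining active points.

If $r<R$ and active points remain, query $m-1$ independent draws from the distribution $\sqrt{p_x}/\Phi_r$ on them. If $r=R$, query all active points.

To analyze a round with $r<R$, imagine an $m$-th independent draw. Apply Lemma 4 to the $m$ draws, treating repeated points as separate coordinates. The draws are exchangeable, so the expected term of the last draw is at most $1/2$. Conditional on the earlier rounds, this says that

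$$\mathbb E\sum_{x\text{ active}}\frac{\sqrt{p_x}}{\Phi_r}\sqrt{\frac{p_x^{\rm new}}{p_x}}\le\frac12.$$

Thus $\mathbb E\Phi_{r+1}\le\mathbb E\Phi_r/2$. Since $\Phi_1\le n$, we get $\mathbb E\Phi_R\le b/\sqrt t$. The last round queries at most $\sqrt t\,\Phi_R$ points. The stage therefore costs at most $Rm+b=O(b\log t)$ in expectation.

When $X_r$ is retired, Lemma 2 with $\rho=1/t$ bounds the posterior entropy of its labels by $42Lk$. Further observations do not increase this entropy in expectation. Every point is eventually retired or queried. By subadditivity, the expected posterior entropy after Stage 1 is at most $42RLk$.

**Stage 2.** Querying $x$ reduces the expected posterior entropy by the binary entropy of $p_x$. This is at least $(\ln t)/t$ when $1/t<p_x\le1/2$. The expected number of queries is therefore at most

$$42RLk\cdot\frac t{\ln t}=\frac{420RLb}{\ln t}=O(b\log t).$$

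**Stage 3.** Now $p_x\le1/t$ for all $x$. Let $w$ be a gauge for the posterior majority vote. Then $\mathbb E\,c(h^\star)\le200b/t=20k$, so $c(h^\star)\le80k$ with probability at least $3/4$.

Query each $x\in X$ independently with probability $1-e^{-q(x)}$, where

$$q(x)=2L\,w(x)+1296\,Lkt\,Q(x).$$

The expected cost is at most $q(X)=O(Lb)$.

Suppose $c(h^\star)\le80k$. Every $h$ with $Q(h\ne h^\star)>1/(8t)$ satisfies

$$q(h\ne h^\star)\ge2L\big(c(h)-80k\big)+162Lk=2Lc(h)+2Lk.$$

Such an $h$ remains feasible with probability at most $e^{-q(h\ne h^\star)}$. By Lemma 2, the probability that any of them remains is at most $2e^{-Lk}\le2e^{-10}$. If none remains, the triangle inequality gives (3). So the attempt succeeds with probability at least $1/2$.

**Removing the prior.** The auditor can check (3). If it fails, the auditor starts a new attempt with the current posterior as its prior. The total expected cost is $O(b\log t)$.

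For a prior of full support, fixing the random choices gives a deterministic strategy that always ends with (3) and has average cost $O(b\log t)$. There are finitely many such strategies without repeated queries. By continuity, the bound holds for every prior. The minimax theorem now gives a distribution over these strategies whose expected cost is $O(b\log t)$ for every $h^\star$.

#### The randomized auditor, Case 2: $b<t$

By (1), $b=\mathfrak s$. The bound is known in this case [4, 15], and we recall the argument, working on the original dataset.

Let $W$ be the set of points on which feasible classifiers disagree. While $P(W)>1/(2t)$, query $2\mathfrak s$ independent draws from $P(\cdot\mid W)$. Among $2\mathfrak s+1$ draws, those whose labels are not determined by the others form a star, so there are at most $\mathfrak s$ of them. By exchangeability, each round halves $P(W)$ in expectation.

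More than $r$ rounds are thus needed with probability at most $2t\,2^{-r}$, and the expected cost is $O(\mathfrak s\log t)$. At termination, feasible classifiers are within distance $2P(W)\le1/t$ of each other.

#### The deterministic auditor

Let $\mathcal E$ be the set of ordered feasible pairs in $\mathcal H|_X$ that violate (3). While $\mathcal E$ is nonempty, let $\mu$ be the common marginal of a uniformly random pair in $\mathcal E$. Query a point that maximizes $p_x$ under $\mu$, and call this maximum $\rho$.

A random pair differs at $x$ with probability at most $2p_x$. Averaging over $x\sim Q$ shows that $\rho>1/(8t)$, and so $k<80b\rho$. Lemma 2 gives

$$\ln|\mathcal E|\le2\mathsf H(\mu)\le960Lb\rho+\ln4.$$

Either answer removes at least a $\rho$ fraction of $\mathcal E$. Hence each query decreases $y=\ln(|\mathcal E|/4)$ by at least

$$\rho\ge\max\Big\{\frac y{960Lb},\ \frac1{8t}\Big\}.$$

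Initially $y=O(Lb)$, by Sauer's lemma and $d\le b$. After $O(Lb\log t)$ queries, $y\le Lb/t$. After $\lceil8Lb\rceil$ more, $|\mathcal E|\le4$, and four further queries empty $\mathcal E$. The total is $O(b\log^2t)$. ∎

### A.4 Proof of Corollary 4

**Lower bound.** Put $t'=\lfloor t/2\rfloor\ge t/3$. Take the uniform measure on a zero-centered $t'$-block star with $M\ge b_t^0/3$ points. A set of fewer than $M/2$ points misses more than $M/(2t')$ points of some block. It therefore misses a range of measure greater than $1/t$.

**Upper bound.** An inclusion-minimal net is a zero-centered star, because each of its points is its only point in some range. If $b_t^0<t$, such a star has at most $b_t^0$ points.

Suppose instead that $b_t^0\ge t$. For $g=0$, the proof of Theorem 3 uses only zero-centered block stars. Also $d\le b_t^0$. So the reduction to $Q$ and Stage 3 apply with $b=b_t^0$ and $h^\star=g=0$. They give a sample of expected size $O(b_t^0\log t)$ that is a net with probability at least $1-2e^{-10}$. Markov's inequality completes the proof. ∎

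### A.5 Proofs for Section 5

**Dictionaries.** Any $t$ disjoint sets of $d$ points form a block star. For the upper bound, query the fewer than $4dt$ points with $P_0(x)+P_1(x)>1/(2dt)$. Two feasible classifiers differ on at most $2d$ other points, so their distance is at most $1/t$.

**Linear Classifiers.** Take the points $(z,z^2,\dots,z^p)$ with integer $z$. For $|J|\le p/2$, the condition $\prod_{y\in J}(z-y)^2<1/2$ defines a halfspace that selects exactly $J$. Thus $t\lfloor p/2\rfloor\le b_t\le t(p+1)$.

By [16], for $p\ge5$ and small $\varepsilon$ there is a finite set in $\mathbb R^{p-1}$ whose $2\varepsilon$-nets for halfspaces have size $\Omega((p/\varepsilon)\log(1/\varepsilon))$. Place it in a hyperplane of $\mathbb R^p$ as group $0$. Let group $1$ be one point outside the hyperplane, and let $h^\star$ be zero on the dataset. A smaller audit misses a halfspace containing at least a $2\varepsilon$ fraction of group $0$. That halfspace can be tilted to exclude the point of group $1$, giving a deviation greater than $\varepsilon$.

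**Neural Networks.** Take a set $T$ shattered at width $W-2$. After an affine change of inputs, it lies in the slab $0\le z_1\le1$. Use the blocks $T+2j\mathbf e_1$ for $1\le j\le t$. To label block $j$, translate the appropriate network and subtract a large multiple of

$$(2j-z_1)_++(z_1-2j-1)_+.$$

This term vanishes on block $j$, is at least $1$ on the other blocks, and needs two extra units per layer. The upper bound is (1).

**Thresholds with Overrides.** Clearly $b_t\ge\max\{K,rt\}$. For the upper bound, take a block star and a classifier realizing its center. Delete the at most $r$ points that this classifier overrides.

Its thresholds cut the branches into $2K$ rays. Order each ray by distance from its threshold. Any other choice of thresholds changes the labels on an initial segment of each ray. Pair consecutive points on each ray into a near point and a far point, leaving at most $2K$ points unpaired.

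For each block, some classifier flips exactly the far points of that block. It must override a member of each corresponding pair. So each block contains at most $r$ far points, and $b_t\le r+2K+2rt$.

**Comparison with Learning.** The whole domain is a $t$-block star, so $b_t=dt$. To learn, query $3t$ independent draws from the data distribution. If one is positive, query its whole block, which identifies the model. Otherwise output the zero classifier. The error exceeds $1/t$ with probability at most $e^{-3}<0.1$. ∎
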